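# A Short Soundness Proof for Dynamic Hierarchical Controller Synthesis with Steady Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmuck and Majumdar construct a controller for a layered game by solving local games online, where each layer requests its next move from the layer below. Their main theorem asserts that a maximal play of this controller is winning if the environment is admissible and no local game turns out unrealizable. With admissibility as they formally define it, this is false: we give a counterexample with four system states.

We then give a short proof of an exact correction. Under the same hypotheses, a play is winning if and only if it is *steady*: every layer that stops moving in an infinite play either settles on one request or requests nothing after its last move. In particular, the original statement holds if admissibility is imposed on the observations of every round. The proof needs only two short lemmas.

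## I. Introduction

Reactive synthesis obtains a controller from a winning strategy in a game between a system and its environment. To keep such games small, Schmuck and Majumdar (2015), cited below as [SM], arrange the states in layers, such as the cells, rooms and floors of a building. Their controller plays one local game per layer, using the assume-admissible strategies of Brenguier et al. (2015). Its soundness is their main result [SM, Thm. 3], derived through two other theorems, four propositions and eleven lemmas.

In this paper we (i) show that this theorem needs a further hypothesis, (ii) identify one that is necessary and sufficient, and (iii) prove the corrected theorem directly. The algorithm, the number of layers, the specifications and the choice of local strategies remain as general as in [SM].

*a) The Soundness Statement:* A layer may revise its request before the layer below has served it. If this goes on forever, the system keeps moving and completes nothing. The hypotheses of [SM, Thm. 3] permit this, so that theorem cannot be proved as printed (Prop. 1). Our Thm. 1 establishes its conclusion for every play for which the conclusion is true.

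Restrictions on switching are familiar from related settings. In the running example of Nayak et al. (2023), a target has to be reached only if the mode selecting it eventually stays fixed. Lindemann et al. (2021) assume a bound on the frequency of replanning. Steadiness has a similar role here.

*b) The Proof:* The closest earlier argument is that of [SM], and we know of no simpler one. We keep its induction over layers [SM, Lem. 8] and its treatment of termination [SM, Thm. 1]. Two observations replace the rest.

First, a local strategy only makes moves after which the *whole* local history can still be extended to a winning play. The single move that leaves a context therefore certifies the entire visit, and there is no need to track which strategies made the earlier moves. Second, an infinite play only has to be examined in the highest layer that moves infinitely often. There we use that admissibility passes to subgames, a known fact (Berwanger, 2007; Brenguier et al., 2014) whose proof we include.

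All statements about [SM] concern the arXiv text. We have not been able to compare the later journal version (Schmuck et al., 2017).

## II. Preliminaries

We first fix the terminology for games and then introduce a small example.

### A. Games and Admissibility

*a) Notation:* We write $u\sqsubseteq w$ if the string $u$ is a prefix of $w$. For a set $\varphi$ of strings, $\overline{\varphi}$ consists of its members and their prefixes.

*b) Two-Player Games:* A *game graph* $G=(X,Y,\delta,\rho)$ has environment states $X$, system states $Y$, and maps $\delta:X\times Y\to2^X$ and $\rho:X\times Y\to2^Y$. A *play* is a nonempty finite or infinite string of letters $(x(k),y(k))$ with

$$x(k+1)\in\delta(x(k),y(k)),\qquad y(k+1)\in\rho(x(k+1),y(k)).$$

The step from letter $k$ to letter $k+1$ is *round* $k$.

*c) Strategies:* An environment strategy $g$ chooses a legal move $g(w)$ after every finite play $w$ that allows one. A system strategy $f$ is a partial map choosing a legal reply $f(w,x)$. A play *follows* a strategy *from* a prefix $u$ if all moves of that player after $u$ are the prescribed ones. The longest play following both $f$ and $g$ from $u$ is denoted by $\operatorname{out}(u,f,g)$. A player *wins* if this play lies in the player's objective, which is a set of plays.

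A strategy *dominates* another one from $u$ if the set of opposing strategies against which it wins is a strict superset of the other's. A strategy is *admissible from* $u$ if none dominates it from $u$. Strictness is part of the standard definition (Brenguier et al., 2015) and is left implicit in [SM].

*d) The Synthesis Problem:* Let the system have objective $\varphi$ and the environment objective $\zeta$. A system strategy is *assume-admissibly winning from* $u$ if it is admissible from $u$ and wins against every environment strategy that is admissible from $u$.

### B. Example

A robot lives on the path

$$e_0\;-\;c_0\;-\;c_1\;-\;e_1 .$$

The cells $c_0,c_1$ form a corridor $C$, and each $e_i$ forms a room $E_i$. In every round the environment freely shows a signal $x\in\{0,1\}$, and the robot then steps to an adjacent cell. The initial letter is $(0,c_0)$. The task is to leave the corridor into the room whose index is being shown.

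In terms of rooms, the task is solved by answering $i$ with $E_i$. In terms of cells, either room can be reached. We will see in Sec. IV-D that these two solutions do not combine.

## III. Hierarchical and Context-Based Decomposition

This section restates the model of [SM]. We index all layers by the rounds of the actual play, which makes their timescale transformations unnecessary.

### A. Layers and Local Game Graphs

Layer $l\in[0,L]$ has state sets $X^l,Y^l$, where $X^0=X$ and $Y^0=Y$. We are given abstraction maps $\alpha_s^l:Y^{l-1}\to Y^l$ and $\alpha_e^{l\uparrow}:X\times Y\to X^l$, with $\alpha_e^{0\uparrow}(x,y)=x$. A play $\pi$ of $G$ determines

$$y^0(k)=y(k),\qquad y^l(k)=\alpha^l_s(y^{l-1}(k)),$$

$$x^l(0)=\alpha_e^{l\uparrow}(x(0),y(0)),\qquad x^l(k+1)=\alpha_e^{l\uparrow}(x(k+1),y(k)).$$

Layer $0$ *moves* in every round of $\pi$. Layer $l\ge1$ moves in round $k$ if $y^l(k+1)\ne y^l(k)$.

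Let $G^0=G$. For $l\geq1$, the graph $G^l=(X^l,Y^l,\delta^l,\rho^l)$ collects the following transitions from all plays of $G$:

- $x^l(k+1)\in\delta^l(x^l(0),y^l(0))$, for the rounds $k$ up to and including the first move of layer $l$;
- $y^l(k+1)\in\rho^l(x^l(k+1),y^l(k))$, for the round $k$ of that move.

For $l<L$, a state $\nu\in Y^{l+1}$ is a *context* of layer $l$, and $y\in Y^l$ *lies in* $\nu$ if $\alpha_s^{l+1}(y)=\nu$. The system states of the *local game graph* $G^l_\nu$ are the states in $\nu$ and their one-step successors in other contexts. It inherits the transitions of $G^l$ that start in $\nu$, with environment states passed through a given restriction map $\mathfrak r^l_\nu$. The top layer has no context, and for $l=L$ the subscript $\nu$ is to be ignored.

The soundness proof uses only three immediate consequences of these definitions.

- **(F1)** Whenever layer $l+1$ moves, so does layer $l$.
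- **(F2)** In a layer $l\ge1$, every system transition changes the system state.
- **(F3)** In a play of $G^l_\nu$, only the last letter can have its system state outside $\nu$.

### B. Local Plays and Winning

Every graph $G^l_\nu$ carries a *specification* $\varphi^l_\nu$ and an *assumption* $\zeta^l_\nu$, both sets of its plays. For $l<L$ these plays stay in $\nu$, and those in $\varphi^l_\nu$ are finite. For $l=L$ there is no restriction. For $l<L$ and $\nu'\neq\nu$, the objective of completing the local task and then entering $\nu'$ is

$$\phi^l_\nu(\nu')=\{\,w \mid w\text{ is a finite play of }G^l_\nu\text{ that has a prefix in }\varphi^l_\nu\text{ and ends in }\nu'\,\}.\tag{1}$$

In round $k$, layer $l<L$ has context $\nu=y^{l+1}(k)$ and makes the *observation* $o^l(k)=\mathfrak r^l_\nu(x^l(k+1))$. The top layer observes $o^L(k)=x^L(k+1)$. The *history* of layer $l$ starts as $\gamma^l(0)=(x^l(0),y^l(0))$ and is updated as follows.

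- If layer $l$ does not move, then $\gamma^l(k+1)=\gamma^l(k)$.
- If it moves, let $w=\gamma^l(k)\cdot(o^l(k),y^l(k+1))$. If layer $l+1$ also moves, then $w$ is a *completed local play* and $\gamma^l(k+1)$ is its last letter. Otherwise $\gamma^l(k+1)=w$.

If $l=L$, or if layer $l+1$ moves only finitely often, the history is eventually never reset. Its finite or infinite limit is the *final local play* of layer $l$. Each local play is associated with the graph, specification and assumption of the context in which it starts.

**Definition 1.** The play $\pi$ is *winning* if

- **(W1)** every completed local play has a prefix in its specification, and
- **(W2)** every final local play belongs to its specification.

It is *environment admissible* if every local play is a play of its graph that follows, from its first letter, an environment strategy admissible from that letter for its assumption. ◁

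Here (W1) is condition (i) of [SM, Def. 3], and (W2) combines conditions (ii) and (iii). The initial conditions in that definition hold automatically, because they are the first letters of the local plays. Environment admissibility is the notion defined in [SM, Sec. V-B].

## IV. Hierarchical Strategy Construction

We prove one lemma about local strategies and one about a single round of the controller. The soundness theorem then follows.

### A. Local Strategies

As in [SM, Def. 4], $\operatorname{Sol}(G,u,\varphi,\zeta)$ is obtained from an arbitrary strategy that is assume-admissibly winning from $u$ by deleting all moves that lead out of $\overline\varphi$. If no such strategy exists, it is the empty strategy. In both cases $f=\operatorname{Sol}(G,u,\varphi,\zeta)$ satisfies

$$f(w,x)=y\quad\Longrightarrow\quad w\cdot(x,y)\in\overline\varphi.\tag{2}$$

The first lemma allows a game to be solved in the middle of a play.

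**Lemma 1.** *Let $p$ be an infinite play with finite prefixes $u\sqsubseteq w$. Suppose that from $u$ it follows an environment strategy $g$ admissible from $u$ for $\zeta$, and that from $w$ it follows $\operatorname{Sol}(G,w,\varphi,\zeta)$. Then $p\in\varphi$.*

*Proof.* We first show that $g$ is admissible from $w$. Suppose that $g'$ dominates $g$ from $w$. Let $g''$ agree with $g'$ on plays with prefix $w$, and with $g$ elsewhere. If $w$ follows a system strategy $f$ from $u$, then

$$\operatorname{out}(u,f,g)=\operatorname{out}(w,f,g),\qquad \operatorname{out}(u,f,g'')=\operatorname{out}(w,f,g').$$

For any other $f$, the two outcomes from $u$ never reach $w$ and hence coincide. Every $f$ can be brought into the first case by changing it on proper prefixes of $w$, which does not affect outcomes from $w$. Thus $g''$ dominates $g$ from $u$, a contradiction.

Since $p$ is infinite, $\operatorname{Sol}(G,w,\varphi,\zeta)$ is nonempty. It is therefore a restriction of a strategy $f$ that is assume-admissibly winning from $w$, and $p=\operatorname{out}(w,f,g)\in\varphi$. ∎

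### B. The Algorithm

The following is [SM, Alg. 1] in our notation.

**Algorithm 1.** In round $k$, sense $x(k+1)$ and process the layers in the order $l=L,\dots,0$. Below, $\nu$ is the current context of layer $l$.

1. *Select a strategy $f^l(k)$.* Let $h^l=\operatorname{Sol}(G^l_\nu,u,\varphi^l_\nu,\zeta^l_\nu)$, where $u$ is the first letter of $\gamma^l(k)$. It is computed once per local play.
   - If $l=L$ or layer $l+1$ is done, use $h^l$.
   - If layer $l+1$ is stuck, use the empty strategy.
   - Otherwise layer $l+1$ requests a state $\nu'$, and $\nu'\neq\nu$ by (F2). If $k>0$ and $(\nu,\nu')$ is the same as in round $k-1$, keep $f^l(k-1)$. If not, use $\operatorname{Sol}(G^l_\nu,\gamma^l(k),\phi^l_\nu(\nu'),\zeta^l_\nu)$.
2. *Compute the request* $q^l(k)=f^l(k)(\gamma^l(k),o^l(k))$, writing $\bot$ if it is undefined.
3. *Classify a missing request.* If $q^l(k)=\bot$, layer $l$ is *done* provided that $\gamma^l(k)\in\varphi^l_\nu$ and that $l=L$ or layer $l+1$ is done. If $q^l(k)=\bot$ and the layer is not done, it is *stuck*.

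If $q^0(k)=\bot$, halt without extending the play. Otherwise play $y(k+1)=q^0(k)$ and update the histories. ◁

A stuck layer $l$ is *unrealizable* if $l=L$ or layer $l+1$ is not stuck. A computed play is *maximal* if it is infinite or the algorithm halts at its end.

Only the request of layer $0$ is executed directly. The second lemma shows that the other layers move as requested too, whatever the environment does.

**Lemma 2.** *In a play computed by Alg. 1, $y^l(k+1)=q^l(k)$ whenever layer $l$ moves in round $k$. Moreover, (W1) holds.*

*Proof.* Fix $k$ and use induction on $l$. The case $l=0$ holds by construction. Suppose that layer $l+1$ moves away from $\nu$. By (F1) layer $l$ moves as well, and it completes the local play

$$w=\gamma^l(k)\cdot(o^l(k),y^l(k+1)).$$

By induction, the last move of $w$ is prescribed by $f^l(k)$. So by (2), $w$ is a prefix of a play in the objective of $f^l(k)$, which is $\varphi^l_\nu$ or $\phi^l_\nu(q^{l+1}(k))$. Since $w$ ends outside $\nu$, the first objective is excluded, and (F3) shows that $w$ itself belongs to the second. By (1), $y^{l+1}(k+1)=q^{l+1}(k)$ and $w$ has a prefix in $\varphi^l_\nu$. ∎

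### C. Soundness

It remains to decide when (W2) holds. This depends on the layers that stop moving while the play continues.

**Definition 2.** Layer $l\geq1$ *rests from* round $t$ if $\pi$ is infinite and $t$ is least such that the layer moves in no round $k\ge t$. A computed play is *steady* if, for every layer $l$ resting from some $t$, the requests $q^l(k)$, $k\ge t$, are either all $\bot$ or eventually equal to one state. ◁

Steadiness places no bound on how often a request is revised between two moves. The hypotheses of the following theorem are exactly those of [SM, Thm. 3], and (a) is its conclusion.

**Theorem 1.** *Let $\pi$ be a maximal, environment admissible play computed by Alg. 1 in which no layer is ever unrealizable. Then the following are equivalent:*

- *(a) $\pi$ is winning;*
- *(b) $\pi$ is finite or the top layer moves infinitely often;*
- *(c) $\pi$ is steady.*

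*Proof.* If $\pi$ is infinite, let $l$ be the highest layer that moves infinitely often, and let $p$ be its final local play. Then $p$ is infinite.

"(a)⇒(b)": If $\pi$ is infinite, then $p$ belongs to its specification by (W2). Specifications below the top contain only finite plays, so $l=L$.

"(b)⇒(c)": By (F1), no layer rests.

"(c)⇒(a)": By Lem. 2 we only need (W2). No layer is ever stuck, since the highest stuck layer would be unrealizable. Hence a layer that requests $\bot$ is done.

If $\pi$ is finite, layer $0$ is done when the algorithm halts, and therefore all layers are done. Their histories, which are the final local plays, thus belong to their specifications.

Now let $\pi$ be infinite. We claim that from some round $j$ on, layer $l$ uses a single strategy $\operatorname{Sol}(G^l_\nu,\gamma^l(j),\varphi,\zeta^l_\nu)$ with $\gamma^l(j)\sqsubseteq p$. If $l=L$, take $j=0$ and $\varphi=\varphi^L$. If $l<L$, then layer $l+1$ rests in a state $\nu$ from some round $t$, and $\gamma^l(t)$ is the first letter of $p$. Steadiness leaves two cases for the requests of layer $l+1$ from round $t$ on.

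- They are all $\bot$. Then layer $l$ uses $h^l$, and we take $j=t$ and $\varphi=\varphi^l_\nu$.
- They equal a state $\nu'$ from some least round $j\geq t$ on. Then the strategy computed in round $j$ is kept, and $\varphi=\phi^l_\nu(\nu')$.

This proves the claim. By Lem. 2, $p$ follows this strategy from $\gamma^l(j)$. Environment admissibility and Lem. 1 now give $p\in\varphi$. For $l<L$ the set $\varphi$ contains only finite plays, so $l=L$ and $p\in\varphi^L$. By (F1) all layers then move infinitely often, so $p$ is the only final local play. ∎

### D. Comments on Steadiness

We first show that steadiness does not follow from the other hypotheses.

**Proposition 1.** *There is a hierarchical game with $L=1$ and four system states, together with an environment strategy, such that for every choice of $\operatorname{Sol}$ the play computed by Alg. 1 satisfies the hypotheses of Thm. 1 and is not winning. No other controller wins against this environment strategy either.*

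*Proof.* Take the example of Sec. II-B with $Y^1=\{E_0,C,E_1\}$, and let abstraction and restriction leave the signal unchanged. Then $\delta^1(x,C)=\{0,1\}$ and $\rho^1(x,C)=\{E_0,E_1\}$. Let

$$\varphi^1=\{(0,C)(0,E_0),\ (0,C)(1,E_1)\},$$

and let all other specifications and all assumptions be as large as Sec. III-B allows. These sets are regular, and the locality assumption [SM, Ass. 1] holds because the restriction maps are identities.

*All environment strategies are admissible.* In $G^1$ this is clear, since $\zeta^1$ contains every play. In $G^0_C$ the assumption says that the robot stays in $C$. Suppose that $g'$ dominates $g$ from a play $u$ in $C$. Then some play $w$ in $C$ follows both from $u$ and has $g(w)\neq g'(w)$. Let the system produce $w$, answer $g(w)$ by staying in $C$ forever, and answer $g'(w)$ by leaving. Then $g$ wins and $g'$ loses, a contradiction.

*All games that arise are solved.* For $\varphi^1$, the system wins by answering $i$ with $E_i$ and stopping. For $\varphi^0_C$ it stops at once, and for $\phi^0_C(E_i)$ it walks to $e_i$. These strategies win against every environment strategy, so they are assume-admissibly winning. By the previous paragraph, whatever strategies $\operatorname{Sol}$ returns also win against every environment strategy.

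*The play.* Let the environment show $1-i$ whenever the robot is at $c_i$. Layer $1$ must then request $E_{1-i}$. The strategy computed for this request must move and cannot move to $e_i$, so it moves to $c_{1-i}$. In the next round the request changes and the same reasoning applies. Hence

$$\pi=\big((0,c_0)(1,c_1)\big)^\omega .$$

This play is maximal and environment admissible, and no layer ever requests $\bot$. However, the final local play of layer $1$ is the single letter $(0,C)\notin\varphi^1$.

Finally, against this environment any controller either stays in $C$ or first leaves it into some $E_i$ under the signal $1-i$. Both violate $\varphi^1$. ∎

The step that fails in [SM] is in the proof of Lem. 11. It infers from a layer having stopped moving that its strategy is undefined. In the play above, the top strategy is defined in every round, but its request is never served.

Steadiness does follow from natural conditions on what the environment shows to a resting layer. We say that $\operatorname{Sol}$ *stops on winning* if its strategies make no move from a history that already belongs to their objective.

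**Corollary 1.** *Under the hypotheses of Thm. 1, $\pi$ is winning in each of the following cases:*

- *(i) every layer resting from a round $t$ makes the same observation in all rounds $k\ge t$;*
- *(ii) the observations of every resting layer are eventually constant, and $\operatorname{Sol}$ stops on winning.*

*Proof.* We check steadiness. Let layer $l$ rest from $t$. By (F1), all layers $i\geq l$ rest, and their histories and contexts are constant from $t$ on. Choose $s\geq t$ from which their observations are constant, with $s=t$ in case (i). By descending induction from $L$, their strategies and requests are constant from $s$ on.

This leaves only case (ii) with $q^l(s)=\bot$. Then layer $l$ is done in round $s$, so $\gamma^i(t)=\gamma^i(s)$ belongs to its specification for all $i\ge l$. By descending induction again, in every round $k\geq t$ each layer $i\geq l$ uses $h^i$, requests $\bot$, and is done. ∎

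**Remark 1.** Environment admissibility only constrains the observations made in rounds in which a layer moves. Suppose that we instead require $o^l(k)=g(\gamma^l(k))$ in *every* round, where $g$ is the admissible strategy of the current local play. The history of a resting layer is constant, so Cor. 1(i) applies. Under this stronger reading, [SM, Thm. 3] holds word for word. This reading prevents a layer's observation from changing between its moves, whereas Thm. 1 and Cor. 1(ii) allow such changes.

## V. Conclusion

We have shown that a maximal, environment admissible play of the dynamic hierarchical controller, in which no layer is unrealizable, is winning exactly when it is steady. Each completed local task is certified by the move that leaves its context. The remaining obligations are decided by the halting round or by the highest layer that moves infinitely often. The corridor example shows that steadiness cannot be dropped, even when every local game that arises can be won against an arbitrary environment.

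## References

D. Berwanger. Admissibility in infinite games. In *STACS*, 2007.

R. Brenguier, J.-F. Raskin, and O. Sankur. Assume-admissible synthesis. arXiv:1507.00623, 2015.

R. Brenguier, J.-F. Raskin, and M. Sassolas. The complexity of admissibility in omega-regular games. In *CSL-LICS*, 2014. arXiv:1304.1682.

L. Lindemann, G. J. Pappas, and D. V. Dimarogonas. Reactive and risk-aware control for signal temporal logic. arXiv:2108.13490, 2021.

S. P. Nayak, L. N. Egidio, M. Della Rossa, A.-K. Schmuck, and R. M. Jungers. Context-triggered abstraction-based control design. arXiv:2305.03399, 2023.

[SM] A.-K. Schmuck and R. Majumdar. Dynamic hierarchical reactive controller synthesis. arXiv:1510.07246, 2015.

A.-K. Schmuck, R. Majumdar, and A. Leva. Dynamic hierarchical reactive controller synthesis. *Discrete Event Dynamic Systems*, 27, 2017.
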